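# Clustered Federated Learning from Cosine Similarity Alone: Nearly Optimal Acceleration for Well-Aligned Convex Devices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clustered federated learning (CFL) groups devices by the cosine similarity of their gradients, a statistic that ignores gradient norms. The existing convergence bound for wireless CFL nevertheless needs two-sided bounds on these norms. It also takes a number of rounds linear in the condition number $\kappa$ and has an error floor even when every cosine equals one. We show that cosine similarity alone, if close enough to one, gives nearly full acceleration. Suppose that the device losses are convex, the cluster loss is smooth and strongly convex, and all pairwise cosines are at least $c$ outside a ball of radius $\zeta$ around the optimum. For every $\epsilon>0$ there is a constant $c<1$, independent of $\kappa$, for which $O(\kappa^{1/2+\epsilon})$ rounds halve an upper bound on the distance to the optimum, down to $O(\zeta)$. The server uses only the direction of the aggregated gradient, and any nonempty set of devices may respond in each round. The floor is of optimal order in the worst case. For deterministic methods in high dimension, $\kappa^{1/2+o(1)}$ rounds suffice if and only if $c\to1$. The constants are large, so the results concern asymptotic round complexity.**

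***Index Terms*—Clustered federated learning, cosine similarity, device participation, acceleration, convergence analysis**

## I. Introduction

Federated learning lets devices train a shared model while keeping their data. In a wireless network, the devices hold different data, and only some of them meet the deadline of a given round. Sattler *et al.* [2] addressed the first difficulty with CFL, which trains one model for each group of devices whose gradients have high cosine similarity. Xu *et al.* [1] added unreliable participation and bounded the training error of a cluster in terms of its cosine similarities.

Their main result [1, Theorem 1] assumes that every local gradient norm lies in an interval $[\xi_1,\xi_2]$ with $\xi_1>0$. It gives the contraction factor $1-1/\kappa$ and a floor built from the terms $\sqrt{2\xi_2^2-2C_{k,k'}\xi_1^2}$, where $C_{k,k'}$ is the cosine between devices $k$ and $k'$. These terms stay positive at $C_{k,k'}=1$ unless $\xi_1=\xi_2$. Thus the bound does not reveal what cosine similarity itself guarantees.

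Stronger guarantees are known under other hypotheses. Exact linear convergence is possible when every device has a positive participation probability [3]. Unbiased sampling permits acceleration under a second-moment growth condition [4]. When participation is arbitrary, the closest results treat the aggregate as a gradient with relative error $\alpha<1$, a model due to Polyak [5]. The optimal $\sqrt\kappa$ dependence is retained in [6] for $\alpha=O(\kappa^{-1/2})$. Gaucher *et al.* [7] obtained a bound of order $\sqrt\kappa+\alpha^2\kappa$, which raises this threshold to $\kappa^{-1/4}$, and Vasin *et al.* [8] reached the same threshold with an adaptive method. For fixed $\alpha$, these bounds are linear in $\kappa$. Lower bounds for this oracle are studied through potential theory in [9].

A relative error bound controls the length of the aggregate as well as its direction. Cosine similarity controls only the direction, and the relative error can be arbitrarily large when every cosine is one. Normalized gradient methods need only directions, but their standard guarantees are not accelerated [10]. To our knowledge, no published result improves the exponent of $\kappa$ under a fixed cosine bound and arbitrary participation.

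This paper makes three contributions.

- For convex devices with pairwise cosines at least $1-2^{-m}$ outside a ball around the optimum, we obtain the exponent $1/2+O(\log m/m)$ in $\kappa$. No relation between the gradient norms of different devices is assumed. Devices communicate as in [1], and only the server update changes.
- We prove a geometric property of such clusters: for a ball away from the optimum, one point of a slightly larger ball is, for all devices at once, at least as good as the whole smaller ball. This lets the server restore the accuracy of its directions, so acceleration can be nested to any depth.
- We show that the floor cannot be removed. We also show that, for deterministic methods, the exponent exceeds $1/2$ at every fixed cosine bound below one.

Section II gives the model and the two theorems. Section III constructs the algorithm, and Section IV concludes. The longer proofs are in the Appendix.

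## II. System Model

### A. Learning Model

Clusters are trained separately, so we fix one finite cluster $\mathcal V_s$. Device $k$ has $D_k$ samples and a loss $F_k:\mathbb R^d\to\mathbb R$. The cluster loss and the cosine similarity are

$$f(w)=\frac{\sum_{k\in\mathcal V_s}D_kF_k(w)}{\sum_{k\in\mathcal V_s}D_k},\qquad C_{k,k'}(w)=\frac{\langle\nabla F_k(w),\nabla F_{k'}(w)\rangle}{\|\nabla F_k(w)\|\,\|\nabla F_{k'}(w)\|}.$$

We write $w^*$ for the minimizer of $f$, and $B(y,r)$ for the closed Euclidean ball with center $y$ and radius $r$.

### B. Participation Model

In each round, the server broadcasts one point $w$, and a set $\mathcal A\subseteq\mathcal V_s$ of devices return their gradients at $w$. The round is *effective* if $\mathcal A\ne\emptyset$. Otherwise the server repeats the broadcast. The set $\mathcal A$ may depend on $w$ and on the entire history, and some devices may never be heard. Our algorithm uses only the *response*

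$$\frac{\sum_{k\in\mathcal A}D_k\nabla F_k(w)}{\big\|\sum_{k\in\mathcal A}D_k\nabla F_k(w)\big\|}.$$

### C. Convergence Analysis

**Assumption 1.** *Each $F_k$ is convex and differentiable.*

**Assumption 2.** *The loss $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We put $\kappa=L/\mu$.*

**Assumption 3.** *There are $c\in(0,1]$ and $\zeta\ge0$ such that, whenever $\|w-w^*\|>\zeta$, all local gradients are nonzero and $C_{k,k'}(w)\ge c$ for all $k,k'\in\mathcal V_s$.*

Assumptions 1 and 2 are weaker than their counterparts in [1], where every device loss is smooth and strongly convex. Assumption 3 replaces the norm bounds. It concerns all points outside a ball, whereas the bound in [1] uses the cosines along the iterates.

**Theorem 1.** *Let Assumptions 1–3 hold with $c\ge1-2^{-m}$ for an integer $m\ge400$, and put*

$$e_m=\frac12+\frac{2\log_2m+150}{m}<1,\qquad T=2^{14m}\kappa^{e_m}.$$

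*Suppose that the initial model is within distance $R_0$ of $w^*$. For every participation pattern, each epoch of Algorithm 2 takes at most $T$ effective rounds, and the model after $\ell$ epochs satisfies*

$$\|w-w^*\|\le\max\{2^{-\ell}R_0,\ 260\,\zeta\}. \tag{1}$$

*Suppose also that each round is effective with probability at least $\chi$ given the past. Then the latest model $\hat w^{(t)}$ published within $t$ rounds satisfies*

$$\mathbb E\big[f(\hat w^{(t)})-f(w^*)\big]\le2LR_0^2\Big(1-\frac{3\chi}{4T}\Big)^t+2^{16}L\zeta^2. \tag{2}$$

The proof is in Appendix C. For independent participation with probabilities $\pi_k$, one can take $\chi=1-\prod_k(1-\pi_k)$. In (2), participation affects the speed and leaves the floor unchanged.

**Theorem 2.** *Let $0<c<1$, $\kappa>1$ and $b=\pi/(2\pi-\arccos c)>1/2$. For every $t\ge1$ there is a dimension in which the following holds. For every deterministic $t$-round method, some cluster of quadratic devices satisfies Assumptions 1–3 with $\mu=1$, $L=\kappa$, $\zeta=0$ and $\|w^*\|=1$, and the output obeys*

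$$\|\hat w-w^*\|\ge\Big(\frac{\kappa^b-1}{\kappa^b+1}\Big)^{2t+2}.$$

*Here one device is heard in each round, and the method may use its identity and its full gradient.*

The proof is in Appendix D. Halving the initial distance therefore needs $\Omega(\kappa^b)$ rounds as $\kappa\to\infty$. Conversely, if $c\to1$, however slowly, take $m$ to be the integer part of $\min\{\log_2\frac1{1-c},\sqrt{\log\kappa}\}$. Theorem 1 then gives $T=\kappa^{1/2+o(1)}$. So this complexity is attainable by deterministic methods, uniformly in the dimension, exactly when $c\to1$.

*Comparison with relative error.* If every device gradient has relative error at most $\alpha$ with respect to $\nabla f$, the pairwise cosines are at least $1-2\alpha^2$. For convex devices, Theorem 1 thus improves the bounds of [7], [8] by a power of $\kappa$ when $\alpha$ is a sufficiently small constant, or $\alpha=\kappa^{-a}$ with $0<a<1/4$. For smaller $\alpha$, it is within a factor $\kappa^{o(1)}$ of them.

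It also covers clusters that have no such error bound. The losses $\frac12\|w\|^2$ and $\frac12\|w\|^2+\frac M2(\|w\|-1)_+^2$ have cosine one, while the ratio of their gradient norms ranges over $[1,1+M)$. For fixed $\alpha<1$ and large $M$, no rescaling of the two devices achieves relative error $\alpha$.

*The floor.* In dimension one, take equal data sizes, $F_1=\frac L2w^2$ and $F_2=\frac L2(w\mp2\zeta)^2$. Assumption 3 holds with $c=1$ and $w^*=\pm\zeta$. If only device 1 is heard, the two signs are indistinguishable, and for one of them the expected loss gap is at least $L\zeta^2/2$. Hence the floor in (2) has the optimal order.

*Relation to $\xi_1$.* The lower norm bound of [1] cannot hold at a local minimizer. A consistent reading is that $C_{k,k'}\ge c$ wherever both gradient norms are at least $\xi_1$. For $\mu$-strongly convex devices, this implies Assumption 3 with $\zeta=4\xi_1/\mu$.

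To see this, let $O_k=\{w:\|\nabla F_k(w)\|<\xi_1\}$, an open set within distance $\xi_1/\mu$ of the minimizer of $F_k$. The minimizers of $(1-a)F_k+aF_{k'}$, $0\le a\le1$, form a continuous path from $O_k$ to $O_{k'}$. Along it the two gradients are opposed or one vanishes, so the path lies in $O_k\cup O_{k'}$. The two sets therefore meet. Since $\nabla f(w^*)=0$, the point $w^*$ lies in some $O_k$, and the claim follows. The upper bound $\xi_2$ is never needed.

## III. Cut Construction and Model Update

Throughout this section, the hypotheses of Theorem 1 hold. The server will find half-spaces that exclude almost all of a given ball, and will build those for large balls from those for small balls.

### A. Cuts Shared by All Devices

Call $B(y,r)$ *regular* if $B(y,2r)$ is disjoint from $B(w^*,\zeta)$. Every ball inside a regular ball is regular. On a regular ball, $f$ is minimized at a boundary point

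$$x=y-rn,\qquad\nabla f(x)=Gn,\qquad\|n\|=1,\quad G>0.$$

We call $n$ the *normal* and $G$ the *slope* of the ball. Define

$$\mathcal K(y,r)=\Big\{p:\ F_k(p)\le\min_{B(y,r)}F_k\ \text{ for all }k\in\mathcal V_s\Big\}.$$

If $B(y',r')\subseteq B(y,r)$, then $\mathcal K(y,r)\subseteq\mathcal K(y',r')$. By convexity of each $F_k$, any response $\nu$ at a point $w\in B(y,r)$ satisfies

$$\langle\nu,w-p\rangle\ge0\qquad\text{for all }p\in\mathcal K(y,r). \tag{3}$$

This inequality is exact, whichever devices respond. Every $p\in\mathcal K(y,r)$ also has $f(p)\le f(x)$, so

$$\langle n,y-p\rangle\ge r. \tag{4}$$

A unit vector $\nu$ is an *$\varepsilon$-cut* of $B(y,r)$ if $\langle\nu,y-p\rangle\ge(1-\varepsilon)r$ for all $p\in\mathcal K(y,r)$.

**Lemma 1.** *If $B(y,r)$ is regular, then $\mathcal K(y,r)$ meets $B(y,r/c)$. If moreover $1-c\le\varepsilon\le1/2$, every $2\varepsilon$-cut $\nu$ satisfies $\|\nu-n\|\le4\sqrt\varepsilon$.*

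*Proof:* Let $x_k$ minimize $F_k$ on $B(y,r)$, and let $p$ minimize $\max_k\{F_k(\cdot)-F_k(x_k)\}$ on $B(y,r/c)$. By optimality, some convex combination $g=\sum_ka_k\nabla F_k(p)$ of the active gradients satisfies $\langle g,w-p\rangle\ge0$ for all $w\in B(y,r/c)$.

Fix an active device $k$, with unit gradient $n_k$ at $p$. Assumption 3 gives

$$\langle n_k,g\rangle\ge c\sum_la_l\|\nabla F_l(p)\|\ge c\|g\|,$$

and the middle term is positive. Hence $g\ne0$ and $p=y-(r/c)g/\|g\|$. It follows that

$$\langle n_k,x_k-p\rangle\ge-r+(r/c)c=0.$$

Convexity yields $F_k(x_k)\ge F_k(p)$. Since $k$ is active, $p\in\mathcal K(y,r)$.

For the second claim, put $v=(y-p)/\|y-p\|$. Then (4) gives $\langle n,v\rangle\ge c\ge1-\varepsilon$, and the cut gives $\langle\nu,v\rangle\ge(1-2\varepsilon)c\ge1-3\varepsilon$. Thus $\|\nu-n\|\le\sqrt{2\varepsilon}+\sqrt{6\varepsilon}\le4\sqrt\varepsilon$. ∎

The first claim is a linear regularity estimate in the sense of [11]. The second says that the accuracy of a cut depends on its depth, regardless of how many approximate steps produced it.

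A *$(j,Q)$-routine* is a deterministic server procedure that takes a ball and returns either a unit vector or "failure". On regular balls, for every admissible cluster and participation pattern, it must have two properties:

1. Any returned vector is a $2^{-j}$-cut.
2. It does not fail if $Lr\le QG$.

Let $W_j(Q)$ be the least worst-case number of effective rounds of such a routine, over all input balls. Note that $W_1(Q)\le W_j(Q)$ for $j\ge1$. The routines below report failure whenever one of their steps is undefined.

By an affine change of variables, it suffices to describe routines for $B(0,1)$. Write $\mathcal K=\mathcal K(0,1)$, and let $x^\circ$ minimize $f$ on this ball. In the analysis we rescale all losses by a common factor so that the slope is one, which changes no response. The condition in property 2 then reads $L\le Q$. Convexity at $x^\circ$, and then at $x$, gives

$$\|x\|\le1-a\quad\Longrightarrow\quad f(x)-f(x^\circ)\ge a,\qquad\|\nabla f(x)\|\ge a/2. \tag{5}$$

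The routines maintain a polyhedron $P\supseteq\mathcal K$. Its point $q$ nearest to the origin satisfies

$$\|p-q\|^2\le\|p\|^2-\|q\|^2\qquad(p\in P). \tag{6}$$

If $\|q\|\ge1-\varepsilon>0$, then $-q/\|q\|$ is an $\varepsilon$-cut.

### B. Restoring Accuracy

The next lemma turns rough cuts into accurate ones, using Haugazeau's outer approximation scheme [12].

**Lemma 2.** *For $1\le j\le m$ and $Q>0$,*

$$W_j(Q)\le2^{2j+4}W_1(2Q),\qquad W_j(Q)\le2^{2j+13}(1+Q)^2. \tag{7}$$

The proof is in Appendix A.

### C. Acceleration without Gradient Norms

Algorithm 1 enlarges $Q$ by a factor of order $4^j$ using about $2^j$ calls, and loses 21 bits of accuracy. It couples a descent sequence $a$ with an online gradient sequence $z$, as in [13]. Ball minimization and the search over radii follow the ideas of [14], [15], and nested accelerated solvers go back to [16].

The usual coupling needs gradient norms. Here they are replaced by a weight $\omega$ computed from one inner product, together with a rule that rejects unfavorable steps.

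---

**Algorithm 1** A $(j-21,Q)$-routine on $B(0,1)$, for $22\le j\le m$.

Set $\varepsilon=2^{-j}$, $\tau=2^{14}\varepsilon$, $N=256/\tau$, $H=\lceil\log_2(1+Q)\rceil+j$ and $P=\mathbb R^d$.

For each *stage* $\delta=1,\frac12,\dots,256\tau$:

1. Let $q$ be the point of $P$ nearest to $0$. Skip the stage if $\|q\|\ge1-\delta/2$.
2. Set $\gamma=\sqrt{\delta\tau}$, $r=\tau\gamma$, $Z=B(0,1-\delta/4)\cap B(q,3\sqrt\delta)$ and $a=q$.
3. For each *phase* $h=H,H-1,\dots,0$, set $\vartheta=2^{13-h}\tau^2$ and $z=q$, and repeat $N$ times:
   - Put $y=(a+\tau z)/(1+\tau)$, and obtain $(\nu,\rho)$ from Probe$(y)$.
   - Intersect $P$ with $\{p:\langle\nu,y-p\rangle\ge0\}$, and put $\sigma=\langle\nu,z-y\rangle$.
   - If $\sigma\le\gamma/2$, *accept*: set $a=y-\rho\nu$ and $\omega=\gamma/(2(\gamma-\sigma))$. Otherwise *reject*: keep $a$ and set $\omega=1$.
   - Replace $z$ by the projection of $z-\gamma\omega\nu/4$ onto $Z$.

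Finally, let $q$ be the point of $P$ nearest to $0$. Return $-q/\|q\|$ if $\|q\|\ge1-128\tau$, and fail otherwise.

**Probe$(y)$.** Run a $(j,\vartheta Q)$-routine on $B(y,r)$. If it returns $\nu$, output $(\nu,r)$. Otherwise bisect $[0,r]$ for $h+2j-27$ steps, running that routine at center $y$ with the midpoint as radius. A success raises the lower end, and a failure lowers the upper end. Output the last returned vector $\nu$ and the final upper end $\rho$.

---

**Lemma 3.** *For $22\le j\le m$, Algorithm 1 is a $(j-21,Q)$-routine. Consequently,*

$$W_{j-21}(Q)\le j\,2^{j-6}\sum_{h=0}^{H}(h+2j)\,W_j\big(2^{41-2j-h}Q\big). \tag{8}$$

The proof is in Appendix B.

### D. Model Update

We apply Lemma 3 about $m/42$ times, recover the lost bits with Lemma 2, and repeat. Recovery costs a factor $2^{O(m)}$, while the preceding applications enlarge $Q$ by $2^{\Omega(m^2)}$. Recovery therefore adds only $O(1/m)$ to the exponent. The resulting routine drives the following update, which does not need to know $\zeta$.

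---

**Algorithm 2** CFL from gradient directions.

Input: an initial model $w$, which is published, and the parameters $R_0$, $\kappa$, $m$.

For each epoch $\ell=0,1,\dots$:

1. Set $r=2^{-\ell}R_0/16$.
2. Repeat 512 times: run the $(m,\kappa)$-routine of Appendix C on $B(w,r)$, and if it returns $\nu$, replace $w$ by $w-r\nu$.
3. Publish $w$.

---

## IV. Conclusion

For convex devices and a smooth, strongly convex cluster loss, a sufficiently high cosine similarity brings the round exponent arbitrarily close to $1/2$. This holds for every pattern of effective rounds and needs no comparison of gradient norms.

The result has clear limits. Theorem 1 requires $c\ge1-2^{-400}$ and has a very large prefactor. These constants have not been optimized, server computation is not counted, and no practical speedup is claimed. Whether every fixed $c>0$ permits an exponent below one is left open, as is the exact exponent between Theorems 1 and 2.

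## Appendix

### A. Proof of Lemma 2

We first show that $W_1(Q)\le2$ for $Q\le1/8$. Obtain a response $\nu_1$ at $0$ and a response $\nu_2$ at $-\nu_1$. Return $\nu_2$ if $\langle\nu_1,\nu_2\rangle\ge1/2$, and fail otherwise. By (3), $\langle\nu_2,-p\rangle\ge\langle\nu_1,\nu_2\rangle$ on $\mathcal K$, so a returned vector is a $\frac12$-cut.

Suppose that $L\le Q$. Two nonzero nonnegative combinations of vectors with pairwise cosines at least $c$ have cosine at least $c$. Hence each response is within $\sqrt{2(1-c)}\le1/8$ of the unit gradient of $f$ at the same point. The unit gradients at $0$ and $-\nu_1$ are within $2Q$ and $4Q$, respectively, of the unit vector $\nabla f(x^\circ)$. Thus $\|\nu_1-\nu_2\|\le1/4+6Q\le1$, and the routine succeeds.

Next, let $\varepsilon=2^{-j}$ and $0<\rho\le\varepsilon/2$, and start with $P=\mathbb R^d$. While its nearest point has $\|q\|<1-\varepsilon$, run a $(1,4\rho Q/\varepsilon)$-routine on $B(q,\rho)$. Fail if that routine fails. Otherwise intersect $P$ with $\{p:\langle\nu,q-p\rangle\ge\rho/2\}$. On leaving the loop, return $-q/\|q\|$.

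Each small ball lies in $B(0,1-\varepsilon/2)$, so $P\supseteq\mathcal K$ is preserved. By (5), its slope is at least $\varepsilon/4$, so no call fails when $L\le Q$. By (6), each successful call increases $\|q\|^2$ by at least $\rho^2/4$. There are at most $1+4(1-\varepsilon)^2/\rho^2\le4/\rho^2$ calls, and

$$W_j(Q)\le4\rho^{-2}W_1(4\rho Q/\varepsilon).$$

The choices $\rho=\varepsilon/2$ and $\rho=\varepsilon/(32(1+Q))$ give the two bounds in (7). ∎

### B. Proof of Lemma 3

There are at most $j$ stages, each phase has $N=2^{j-6}$ steps, and each probe makes at most $h+2j$ calls. Since $\vartheta=2^{41-2j-h}$, the round count (8) follows. Now let $B(0,1)$ be regular.

*Step 1: Returned vectors are valid.* Since $\delta\ge256\tau$, we have $\gamma\le\delta/16$. Inductively,

$$\operatorname{dist}(a,Z)\le(1+\tau)\gamma,\qquad\operatorname{dist}(y,Z)\le\gamma.$$

Indeed, the first bound implies the second by convexity of $Z$, and an accepted point is within $r=\tau\gamma$ of $y$. Thus every probed ball lies in $B(0,1-\delta/8)$. Every added half-space therefore contains $\mathcal K$, and a returned vector is a $128\tau=2^{21-j}$-cut. By Lemma 1, $P$ is never empty.

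It remains to exclude failure when $L\le Q$, which we assume from now on.

*Step 2: The probe.* Put $\beta=4\sqrt\varepsilon=\sqrt\tau/32$. We claim that each probe produces an output. Moreover, if $n$ and $G$ are the normal and slope of $B(y,\rho)$, then

$$\|\nu-n\|\le\beta,\qquad G(r-\rho)\le r^2/\vartheta. \tag{9}$$

If the first call succeeds, then $\rho=r$ and Lemma 1 applies. Otherwise the call at the final upper end $\rho$ has failed. Property 2 gives $L\rho>\vartheta QG$, and so $\rho>\vartheta G$. This proves the second inequality.

By (5), $G\ge\delta/16$. The final interval has length

$$r2^{27-2j-h}=\varepsilon\vartheta\gamma\le\varepsilon\vartheta\delta/16<\varepsilon\rho.$$

Its lower end thus exceeds $(1-\varepsilon)\rho>0$ and is the radius of the last successful call. The vector from that call is a $2\varepsilon$-cut of $B(y,\rho)$, so Lemma 1 gives the first inequality.

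*Step 3: A comparison point.* We show that a stage starting with $\|q\|\ge1-\delta$ ends with $\operatorname{dist}(0,P)\ge1-\delta/2$. Induction over the stages then proves the lemma. Suppose instead that, at the end of the stage, $P$ contains a point $p$ with $\|p\|<1-\delta/2$. By (6), $\|p-q\|^2\le2\delta$.

Lemma 1 provides $p^\circ\in\mathcal K$ with $\|p^\circ\|^2\le c^{-2}\le1+\delta$. Then (6) gives $\|p^\circ-q\|^2\le3\delta$. Also, (4) gives $\langle x^\circ,p^\circ\rangle\ge1$, so $\|p^\circ-x^\circ\|^2\le\delta$. Hence $\|x^\circ-q\|\le3\sqrt\delta$, and

$$v=\tfrac12(p+x^\circ)\in Z.$$

Throughout the stage, $\|z-y\|$ and $\|y-x^\circ\|$ are at most $7\sqrt\delta$. We also have $8\beta\sqrt\delta=\gamma/4$.

*Step 4: Two inequalities for one step.* Write $E(\cdot)=f(\cdot)-f(x^\circ)$. Let $x=y-\rho n$ be the exact minimizer on $B(y,\rho)$. Let $\hat x$ be this point for the latest earlier accepted step of the stage, with $\hat x=q$ initially. These points serve only in the analysis. By (9), $\|\hat x-a\|\le\beta r$.

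Since $y-a=\tau(z-y)$, convexity gives

$$\begin{aligned}E(\hat x)-E(x)&\ge G\langle n,\hat x-x\rangle\\&\ge G\big(\rho-\beta r-\tau\sigma-7\tau\beta\sqrt\delta\big)\\&\ge G\big(\rho-\tau\sigma-\tau\gamma/4\big).\end{aligned}$$

In an accepted step, put $u=\gamma-\sigma\ge\gamma/2$. The last bracket equals $\tau(u-\gamma/4)-(r-\rho)$. Using (9), we obtain

$$E(\hat x)-E(x)\ge\frac{\tau Gu}{2}-\frac{r^2}{\vartheta}. \tag{10}$$

In every step, $\langle\nu,y-p\rangle\ge0$ because $p$ remains in $P$. Convexity also gives $\langle n,y-x^\circ\rangle\ge E(x)/G\ge0$. Together with (9), these imply

$$\langle\nu,z-v\rangle\ge\sigma+\frac{E(x)}{2G}-\frac\gamma8. \tag{11}$$

*Step 5: Each phase halves the gap bound.* In phase $h$, let $\Delta=2^{h-3}\delta$, so that $Nr^2/\vartheta=\Delta/4$. Suppose that $E(\hat x)\le\Delta$ at the start of the phase and $E(\hat x)>\Delta/2$ at its end.

By (10), the total increase of $E(\hat x)$ over any part of the phase is at most $\Delta/4$. Every accepted step therefore has $E(x)>\Delta/4$. Summing (10) also gives

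$$\sum_{\text{accepted}}Gu\le2\Delta/\tau. \tag{12}$$

For a rejected step, (11) gives $\omega\langle\nu,z-v\rangle\ge3\gamma/8$. For an accepted step, $\omega=\gamma/(2u)$ and $\sigma-\gamma/8\ge-u$. Using $1/X\ge2-X$ for $X>0$, we get

$$\omega\langle\nu,z-v\rangle\ge\gamma\Big(\frac{\Delta}{16Gu}-\frac12\Big)\ge\gamma\Big(\frac32-\frac{16Gu}{\Delta}\Big).$$

Summing over the phase and applying (12) yields

$$\sum\omega\langle\nu,z-v\rangle\ge\gamma\Big(\frac{3N}8-\frac{32}\tau\Big)=\frac{64\gamma}\tau.$$

On the other hand, $v\in Z$ and $\omega\le1$, so the projected update satisfies

$$\|z^+-v\|^2\le\|z-v\|^2-\frac\gamma2\,\omega\langle\nu,z-v\rangle+\frac{\gamma^2}{16}.$$

Telescoping from $\|q-v\|^2\le9\delta=9\gamma^2/\tau$ gives

$$\sum\omega\langle\nu,z-v\rangle\le\frac{18\delta}\gamma+\frac{\gamma N}8=\frac{50\gamma}\tau.$$

This is a contradiction. So a phase that starts with $E(\hat x)\le\Delta$ ends with $E(\hat x)\le\Delta/2$.

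*Step 6: End of the stage.* Smoothness gives $E(q)\le2+2Q\le2^{H-3}\delta$. By Step 5, the last phase ends with $E(\hat x)\le\delta/16$. But $\hat x\in B(0,1-\delta/8)$, so (5) gives $E(\hat x)\ge\delta/8$. The point $p$ of Step 3 therefore cannot exist. ∎

### C. Proof of Theorem 1

*Cost of a cut.* Write $e=e_m\in(1/2,1)$ and $I=\lfloor m/42\rfloor$. For $0\le i\le I$, put $j_i=m-21i\ge m/2$ and $A_i=2^{11m+100(I-i)}$. We claim that

$$W_{j_i}(Q)\le A_i(1+Q)^e\qquad\text{for all }Q>0. \tag{13}$$

For $Q\le2^{4m}$, this follows from the second bound in (7). Assume that (13) holds for all $i$ and all $Q\le Q_1$, where $Q_1\ge2^{4m}$.

First let $i\ge1$ and $Q_1<Q\le4Q_1$, and apply (8) with $j=j_{i-1}$. Every argument on its right side is at most $Q_1$. Using $(1+X)^e\le1+X^e$ and $\sum_{h\ge0}(h+2j)2^{-h/2}\le8j$, we obtain

$$\frac{W_{j_i}(Q)}{A_{i-1}}\le j2^{j-6}(H+1)(H+2j)+j^22^{38-j(2e-1)}Q^e.$$

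Since $\log_2Q\ge4m\ge1600$, the first term is at most $(\log_2Q)^3Q^{1/4}\le2^{-101}Q^e$. Since $j(2e-1)\ge2\log_2m+150$, the second is at most $2^{-112}Q^e$. This proves (13) for $i\ge1$ and $Q\le4Q_1$.

For $i=0$ and $Q\le2Q_1$, the first bound in (7) now gives

$$W_m(Q)\le2^{2m+4}W_{j_I}(2Q)\le2^{2m+5}A_I(1+Q)^e\le A_0(1+Q)^e,$$

because $100I\ge2m+5$. Thus the range of (13) doubles, and induction proves the claim. The induction also specifies the routine recursively. An epoch costs at most $512A_0(2\kappa)^e\le T$ effective rounds.

*Progress in an epoch.* Let $R=2^{-\ell}R_0\ge4\zeta$ and $r=R/16$, and suppose that the epoch starts within distance $R$ of $w^*$.

If $3R/8<\|w-w^*\|\le R$, then $B(w,r)$ is regular and has slope at least $\mu R/4$. The routine therefore succeeds, and Lemma 1 gives $\|\nu-n\|\le1/64$. Convexity gives $\langle n,w-w^*\rangle\ge r$, so $\langle\nu,w-w^*\rangle\ge3r/4$. The update lowers $\|w-w^*\|^2$ by at least $r^2/2=R^2/512$.

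If $\|w-w^*\|\le3R/8$, the next point is within $7R/16$ of $w^*$. Hence the iterates enter $B(w^*,R/2)$ within 512 steps and stay there for the rest of the epoch.

Consider the first epoch with $R<4\zeta$, if there is one. It starts within $R$ of $w^*$. The total movement in this and all later epochs is at most $64R$, so the distance remains below $260\zeta$. This proves (1).

*Random participation.* Let $M$ be the number of effective rounds among the first $t$. At least $M/T-1$ epochs are complete, so smoothness and (1) give

$$f(\hat w^{(t)})-f(w^*)\le2LR_0^2\,4^{-M/T}+2^{16}L\zeta^2.$$

Conditioning on one round at a time gives $\mathbb E\,4^{-M/T}\le\big(1-\chi(1-4^{-1/T})\big)^t$. Finally, $1-4^{-1/T}\ge3/(4T)$ by concavity, and (2) follows. ∎

### D. Proof of Theorem 2

We combine a conformal-mapping bound of the type used in [17] with the rotation argument of [18]; see also [9]. An oracle lower bound does not by itself apply to our model, so the last step realizes the answers by convex devices that satisfy Assumption 3.

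Put $\theta=\frac12\arccos c$, $J=2t+2$ and $\lambda=(\kappa^b-1)/(\kappa^b+1)$.

*A polynomial bound.* On the unit disk, define

$$\psi(u)=\Big(\frac{1-u}{1+u}\Big)^{1/b},\qquad z(u)=\frac{1-\kappa\psi(u)}{1-\psi(u)}.$$

We have $|\arg\psi|\le\pi-\theta$, so the only pole of $z$ is a simple pole at $0$. Also, $z(\lambda)=0$. On the unit circle,

$$z=\frac{1+\kappa Xe^{\pm\mathrm i\theta}}{1+Xe^{\pm\mathrm i\theta}}\qquad\text{for some }X\in[0,\infty],$$

so $1\le|z|\le\kappa$ and $|\arg z|\le\theta$ there.

Let $\Phi$ be a polynomial of degree at most $J$ with $\Phi(0)=1$. The function $u^J\Phi(z(u))$ is analytic in the disk and continuous on its closure. The Poisson formula at $\lambda$ and Jensen's inequality show that the Poisson average of $|\Phi(z)|^2$ is at least $\lambda^{2J}$.

This average depends on finitely many moments. By Carathéodory's theorem, there are finitely many boundary values $z_i$ and probabilities $\pi_i$ such that $\sum_i\pi_i|\Phi(z_i)|^2\ge\lambda^{2J}$ for all such $\Phi$.

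Identify each copy of $\mathbb C$ with $\mathbb R^2$, and set $A=\cos\theta\,\operatorname{diag}(z_i)$ and $w^*=(\sqrt{\pi_i})_i$. Let $\mathcal S_l$ be the real span of $Aw^*,\dots,A^lw^*$, with $\mathcal S_0=\{0\}$. The bound just proved gives

$$\operatorname{dist}(w^*,\mathcal S_J)\ge\lambda^J. \tag{14}$$

In particular, $\mathcal S_l\ne\mathcal S_{l+1}$ for $l<J$. Otherwise $\mathcal S_{l+1}$ would be invariant under the invertible map $A$ and would contain $w^*$.

*Rotation.* Answer each query $w$ by $A(w-w^*)$. Suppose that the first $l$ queries lie in $\mathcal S_{2l}$, so that their answers lie in $\mathcal S_{2l+1}$. Choose an orthogonal map $U$ that fixes $\mathcal S_{2l+1}$ pointwise and for which the next query lies in $U\mathcal S_{2l+2}$. Replacing $(A,w^*)$ by $(UAU^{\mathsf T},Uw^*)$ preserves all earlier answers and the bound (14). Treating the output as one more query places it in $\mathcal S_J$.

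*The devices.* Work in the final rotated coordinates. Put $\eta_i=\cos\theta\,z_i/|z_i|-1$, so that $|\eta_i|\le\sin\theta$. For query $l$, let $v_{l,i}\in\mathbb C$ be block $i$ of its difference from $w^*$. There is a real symmetric $2\times2$ matrix $M_{l,i}$ of norm $|\eta_i|$ with $M_{l,i}v_{l,i}=\eta_iv_{l,i}$, namely $|\eta_i|$ times a suitable reflection.

Create $2t$ devices $(l,\pm)$ with equal data sizes, common minimizer $w^*$, and Hessian blocks $|z_i|(\mathrm{Id}\pm M_{l,i})$. These losses are strongly convex. Their average has Hessian blocks $|z_i|\,\mathrm{Id}$, with spectrum in $[1,\kappa]$.

At every point, each device gradient differs from $\nabla f$ by at most $\sin\theta\,\|\nabla f\|$. All pairwise angles are therefore at most $2\theta$, so Assumption 3 holds with $\zeta=0$. Device $(l,+)$ returns exactly the prescribed answer to query $l$. Letting only this device respond in round $l$, we obtain the theorem from (14). ∎
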